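# Profile control charts based on sparse Phase I data: sharp limits for scores of every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control limits for a profile chart are usually taken from Phase I profiles measured as densely as those to be screened. This paper determines how much sparser Phase I can be. Suppose that $n$ Phase I profiles are measured at $k$ independent random locations each, and a new profile at $m\ge k$ locations from the same design. The score is a sum or a maximum, over all $r$-tuples of measurements, of an arbitrary kernel that may involve the profile's median. For fixed $r$, we construct a limit that attains the nominal false alarm rate asymptotically when
$$m=o\big(k\min(k,\log n)^{1/r}\big),$$
provided that the score has some continuous limit law. That law and its normalizing constants may be unknown, subject to a weak growth bound on the constants. As $k,n\to\infty$, the displayed condition is also necessary for this class of scores, for every $r$. A finite-sample version needs no limit law and allows a small displacement of the limit.

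*Key words and phrases:* Exchangeability, functional data, profile control charts, sparse designs, $U$-statistics.

## 1. Introduction

A control chart consists of a score and a limit. In profile monitoring the score is computed from many measurements of one curve [Woodall (2007)], and its in-control distribution is governed by the dependence among them. Wei, Zhao and Lin (2012) center each profile at its median and monitor the center, the largest standardized residual and the sum of the absolute residuals. They derive limit laws for the last two scores. Since these laws involve unknown features of the error process, they take the control limits from the scores of the Phase I profiles. As they point out, this requires Phase I profiles measured like the new one, and they leave the case of sparse, irregularly spaced data open.

The difficulty is that a score based on $m$ measurements cannot be evaluated on a profile with $k<m$ measurements. Subsampling [Politis and Romano (1994)] applies if the score has the same limit law at both sizes. This fails, for example, when variation between profiles is visible with $m$ measurements but hidden by sampling noise with $k$.

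For binary measurements the problem concerns binomial mixtures, which are well understood. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) show, in the ranges they study, that $n$ groups of $k$ trials resolve the mixing law as well as $k\min(k,\log n)$ trials resolve one group. Many charts, however, compare measurements with one another. Quadratic charts and roughness charts involve pairs, and curvature charts involve triples. Their distributions are not functions of one success probability.

We solve the calibration problem for scores built from $r$-tuples. Put
$$L=\min(k,\log n).$$
Under random sampling of locations, all such scores with a continuous limit law can be calibrated if and only if
$$m=o(kL^{1/r}). \tag{1}$$
The normalizing constants need only lie in a very wide known range. No smoothness, stationarity, mixing or moment condition is imposed on the profiles. With unlimited Phase I profiles the boundary is $m\asymp k^{1+1/r}$. The main work is to approximate the distribution of a general $U$-statistic on $m$ points by a polynomial of degree $O(m^{r/(r+1)})$ in the law of one point.

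Section 2 presents the method and the main theorems. Section 3 applies them to $L$-1 and $\chi^2$ charts and compares them with earlier work. Section 4 discusses their scope. The conditions and proofs are in the Appendices.

## 2. Proposed methodology

### 2.1. Modeling Phase I profiles

#### 2.1.1. Representation of sparse profiles and their scores

A measurement is a pair $Z=(X,Y)$ of a location and a response. Given the profile, its measurements are i.i.d., and the law of the profile is arbitrary (Condition 1 in Appendix A). Phase I consists of $n$ profiles with $k$ measurements each.

A new in-control profile has measurements $Z_1,\dots,Z_m$. Its center $\delta^*$ is the $\lceil m/2\rceil$th smallest response. Let $h(\delta;z_1,\dots,z_r)$ be a real measurable kernel, symmetric in $z_1,\dots,z_r$. The *sum score* and the *maximum score* of order $r$ are
$$T=\sum_{|I|=r}h(\delta^*;Z_I)\qquad\text{and}\qquad T=\max_{|I|=r}h(\delta^*;Z_I),$$
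where $I\subset\{1,\dots,m\}$. The kernel may change with $m$, and may contain reference curves estimated from separate profiles. Terms of lower order can be absorbed into a sum score. Write $q(u)=\inf\{t:P(T\le t)\ge u\}$. A limit $c$ has false alarm rate $\operatorname{FA}(c)=P(T>c)$.

#### 2.1.2. Stepwise estimation

We first estimate one tail probability of $T$. Let $M$ be an integer of order $m/k$.

*Step 1: Reproducing the center.* The law of the median of $m$ points is approximated by a signed combination of the laws of medians of $O(m/M)$ points. Given the median, the points below and above it form two i.i.d. samples.

*Step 2: Reducing the number of blocks.* Divide the new profile into $M$ blocks. Sums over $r$-tuples are then $U$-statistics in these blocks. We replace such a statistic by an operator acting on functions of a bounded number of blocks.

*Step 3: Expanding the resolvent.* The resolvent of this operator is expanded in a series. Each term resamples only a small part of one block, and $O(M^r)$ terms suffice.

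These steps are specified in Appendix B and give the following result. Throughout, $C$ and $C_r$ denote constants depending only on $r$.

**Proposition 1.** *Assume Condition 1. For $0<\varepsilon<1$ there is $C_*=C_*(r,\varepsilon)$ with the following property. Let $M\ge C_*$ be an integer with $M^{r+1}\le m/4$. For every score $T$ of order $r$ there is a randomized statistic $G$ of at most $C_*m/M$ measurements of one profile, with $|G|\le\exp(C_*M^r)$, such that under every law of the profiles:*

(i) *for a sum score, with $\varepsilon'=\varepsilon+C_rP(|T|>1)^{1/2}$,*
$$P(T>\varepsilon)-\varepsilon'\le EG\le P(T>-\varepsilon)+\varepsilon';$$

(ii) *for a maximum score, $|EG-P(T>0)|\le\varepsilon$.*

### 2.2. Constructing the control charts

*The control limit.* The location and scale of $T$ are unknown, so we approach its quantile at successively finer resolutions. Fix a level $\alpha\in(0,1)$ and an accuracy $\varepsilon$. Put
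$$R_n=(4/3)^{\lceil\sqrt n\rceil},\qquad t_j=(3/4)^jR_n,\qquad c_0=0.$$
For $0\le j<2\lceil\sqrt n\rceil$, proceed as follows.

1. Take the statistic $G$ of Proposition 1, with accuracy $\varepsilon/8$ and $M=\lceil C_*m/k\rceil$, for the score $\varepsilon(T-c_j)/(4t_j)$.
2. Average $G$ over the Phase I profiles.
3. Put $c_{j+1}=c_j+t_j/4$ if the average exceeds $\alpha$, and $c_{j+1}=c_j-t_j/4$ otherwise.

The last value is the limit $\hat c$. A new profile signals when $T>\hat c$.

**Theorem 1.** *Assume Condition 1. There is $c_*=c_*(r,\varepsilon)>0$ such that, if $k\le m\le c_*kL^{1/r}$, then with probability at least $1-\varepsilon$,*
$$q(1-\alpha-\eta)-\Delta\le\hat c\le q(1-\alpha+\eta)+\Delta,$$
*provided that $|q(1-\alpha)|\le R_n$ and $2\eta\le\min(\alpha,1-\alpha)$. For a maximum score, $\eta=\varepsilon$ and $\Delta=2/R_n$. For a sum score one may take, for any $\rho\in(0,1/2)$,*
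$$\eta=\varepsilon+C_r\sqrt\rho,\qquad \Delta=\varepsilon\{q(1-\rho)-q(\rho)\}+2/R_n .$$

Neither the procedure nor $c_*$ depends on $\rho$. The displacement $\Delta$ is therefore asymptotically negligible when the score has a continuous limit law, however heavy its tails (Condition 2). The next theorem states this consequence and its converse.

**Theorem 2.** *Fix $r$ and $\alpha$. Let $n\to\infty$, $k=k_n\to\infty$ and $m=m_n\ge k$.*

(i) *Suppose that $m=o(kL^{1/r})$. There is a sequence $\varepsilon_n\to0$, depending only on $r$ and the sample sizes, such that $\operatorname{FA}(\hat c)\to\alpha$ in probability for all scores of order $r$ and all laws satisfying Conditions 1 and 2.*

(ii) *Suppose that $m\ge c\,kL^{1/r}$ for some $c>0$. There are $\kappa>0$, a sequence of sum scores of order $r$, and two sequences of laws $P_\pm$ satisfying Conditions 1 and 2, such that every limit $\tilde c$ computed from Phase I satisfies*
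$$\liminf_{n\to\infty}\max_{\pm}P_\pm\{|\operatorname{FA}_\pm(\tilde c)-\alpha|\ge\kappa\}\ge\tfrac12. \tag{2}$$
*The same holds with maximum scores. The locations can be uniform on $[0,1]$, and no normalization of the score is needed.*

## 3. Application

### 3.1. $L$-1 charts and quadratic charts

Given a reference profile $\mu$, a deviation function $s$ and constants $\mu_\delta,s_\delta$, the scores of Wei, Zhao and Lin (2012) are
$$\frac{|\delta^*-\mu_\delta|}{s_\delta},\qquad \max_l\frac{|Y_l-\delta^*-\mu(X_l)|}{s(X_l)},\qquad \sum_l\frac{|Y_l-\delta^*-\mu(X_l)|}{s(X_l)}.$$
All three have order one. Under Conditions 1 and 2, each can be calibrated when $m=o(kL)$, whether or not the location-scale model is correct.

A quadratic score $\|\sum_l\phi(\delta^*;Z_l)\|^2$, with $\phi$ taking values in a Hilbert space, has order two. Examples are binned $\chi^2$ scores and sums of squared wavelet or principal component coefficients of the residuals, with any number of coefficients. Under the same conditions they can be calibrated when $m=o(k\sqrt L)$.

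The kernels used for Theorem 2(ii) are artificial, but the shorter range already occurs for an ordinary quadratic chart. Divide $[0,1]$ into $m$ equal bins and put
$$T=\sum_{\text{bins}}\Big(\sum_{l:\,X_l\in\text{bin}}Y_l\Big)^2. \tag{3}$$

**Theorem 3.** *Let $n\to\infty$, $k\sqrt{\log n}=o(m)$ and $m\le k^2/\log n$. There are two sequences of laws of $\pm1$-valued profiles, sampled at uniform locations, for which the score (3) satisfies Condition 2 apart from its growth bound, and (2) holds. The normalizing constants are the same under both laws and may be revealed to the procedure.*

When the constants are known, the score can be normalized in advance, so Theorem 2(i) needs no growth bound. Hence $k\sqrt{\log n}$ is the correct boundary for (3) in this range.

### 3.2. Comparisons with other approaches

For $r=1$, the exponent in (1) is known from the binary case. Besides the papers cited in Section 1, see Linial and Nisan (1990) on unions of events and Polyanskiy, Suresh and Wu (2017) on population recovery. Recent work includes Lee and Kennedy (2026), Singh and Singh (2026), and the preprints arXiv:2612.08876 and arXiv:2612.48663. Our lower bounds use the moment matching method of this literature. The principal new result is the upper bound for arbitrary sums of order $r\ge2$, which includes degenerate and heavy-tailed kernels. We know of no earlier result of this kind.

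The exponent $r/(r+1)$ is familiar from quantum search for one marked $r$-tuple [Ambainis (2007), Belovs and Špalek (2013)]. With the polynomial method of Beals et al. (2001), that algorithm already gives the degree needed for uncentered maximum scores; see also Sherstov (2020). The dependence on $L$ parallels the trade-off between rounds and queries in Jeffery, Magniez and de Wolf (2017). Those results detect a tuple. Here we must reproduce the distribution of a signed sum of $\binom mr$ dependent terms.

Our proof uses no quantum computation, but several of its ideas have antecedents. Step 2 is inspired by the compressed oracles of Zhandry (2019) and the mean estimator of Kothari and O'Donnell (2023). Step 3 combines the slow resampling in Ambainis's walk with the splitting of Peaceman and Rachford (1955), as used by Eyre and Milton (1999). Cutting off a polynomial by the size of its derivatives follows Kane (2011). Wang (2026) uses quantum arguments for other classical estimation problems.

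## 4. Discussion

To screen profiles $M$ times more densely than in Phase I with a general score of order $r$, both $k$ and $\log n$ must be large compared with $M^r$. A deficit in $k$ cannot be repaired by collecting more profiles. The order of the score therefore matters at the design stage: charts based on individual residuals tolerate a sparser Phase I than general quadratic charts.

The results have three restrictions. First, the locations are random and come from the same design in both phases, so a prescribed Phase II grid is not covered. Second, for sum scores without a continuous limit law we control the false alarm rate only up to the displacement $\Delta$. Third, the constants grow rapidly with $r$ and $1/\varepsilon$. The construction establishes the boundary, and is not proposed as an algorithm for small data sets.

## Appendix A: Conditions

**Condition 1 (Sampling condition).** Each profile carries a random probability law on a standard Borel space of measurements, and its measurements are conditionally i.i.d. with that law. The Phase I profiles and the new in-control profile are independent, and their random laws are identically distributed.

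This covers any measurable random curve observed at i.i.d. locations, with or without independent measurement errors.

**Condition 2 (Limit condition).** There are constants $a_n>0$ and $b_n$ such that $(T-b_n)/a_n$ converges in law to a variable with a continuous distribution function. They satisfy the growth bound $|b_n|+a_n+a_n^{-1}=O(e^{\sqrt n/4})$.

## Appendix B: Proofs

### B.1. Partial sums of a $U$-statistic

For a finite family of labeled points and a symmetric real kernel $H$ of order $r$, put
$$U_J=\sum_{I\supset J,\ |I|=r}H_I,\qquad U=U_\varnothing,\qquad \mathbf U=(U_J)_{|J|\le r}.$$
Write $|\mathbf U|$ for the Euclidean norm. Let $\mathbf U^{-S}$ be this vector after the points of $S$ are deleted, with zeros in the coordinates that meet $S$. The multilinear map
$$\mathbf U(t)=\Big(\sum_{I\supset J}H_I\prod_{i\in I}t_i\Big)_J$$
interpolates these vectors. At $t=\mathbf 1$, its mixed derivative in the variables of a set $B$ satisfies
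$$\partial_B\mathbf U=(U_{J\cup B})_J,\qquad |\partial_B\mathbf U|^2\le2^r\sum_{J\supset B}U_J^2. \tag{4}$$
For a function $\Phi$, put $\nabla_Q\Phi=\sum_{S\subset Q}(-1)^{|S|}\Phi(\mathbf U^{-S})$.

**Lemma 1.** *Let $\Phi$ be a smooth Hilbert-valued map with $\|\Phi^{(j)}(x)\|\le K(1+|x|)^{-j}$ for $0\le j\le r+1$, on a convex set containing every $\mathbf U^{-S}$. Then*
$$\sum_{|Q|=r+1}|\nabla_Q\Phi|^2\le CK^2 .$$

*Proof.* Fix $S$ and put
$$a_B=\Big\{\sum_{J\supset B}(U_J^{-S})^2\Big\}^{1/2}\Big/(1+|\mathbf U^{-S}|).$$
These numbers decrease as $B$ grows, and $\sum_Ba_B^2\le2^r$. Call $i$ *heavy for $S$* if $a_{\{i\}}>4^{-r-1}$. At most $C$ points are heavy.

Let $Q$ consist of at most $r+1$ points outside $S$, none of them heavy. Let $t$ range over $[0,1]$ on $Q$, with $t=0$ on $S$ and $t=1$ elsewhere. Multilinear expansion and (4) give, for nonempty $B\subset Q$,
$$1+|\mathbf U(t)|\ge\tfrac12(1+|\mathbf U^{-S}|),\qquad |\partial_B\mathbf U(t)|\le Ca_B(1+|\mathbf U^{-S}|).$$
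Let $\nabla_Q^S\Phi$ be the difference computed after deleting $S$. It is the integral of $\partial_Q[\Phi(\mathbf U(t))]$ over this cube. The chain rule gives
$$|\nabla_Q^S\Phi|\le CK\sum_{\text{partitions of }Q}\ \prod_{\text{parts }B}a_B.$$
Thus the sum of $|\nabla_Q^S\Phi|^2$ over all such $Q$ is at most $CK^2$.

Now put $\mathcal C_0=\varnothing$. Obtain $\mathcal C_{l+1}$ by adding to $\mathcal C_l$ all points heavy for some subset of $\mathcal C_l$. Then $|\mathcal C_{r+2}|\le C$. Every $Q$ of size $r+1$ misses $\mathcal C_{l+1}\setminus\mathcal C_l$ for some $0\le l\le r+1$. For that $l$,
$$\nabla_Q\Phi=\sum_{S\subset Q\cap\mathcal C_l}(-1)^{|S|}\nabla^S_{Q\setminus\mathcal C_l}\Phi,$$
and no point of $Q\setminus\mathcal C_l$ is heavy for any of these $S$. There are at most $C$ choices of $(l,Q\cap\mathcal C_l,S)$, so the preceding bound completes the proof. ∎

**Lemma 2.** *Let $\mathbf U$ be computed from $M\ge C$ i.i.d. points with law $F$.*

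(a) *For $A,K>0$, $P(|\mathbf U|>K)\le CP(|U|>A)+CA^2/K^2$.*

(b) *Put $\theta=M-M^{3/5}$. The sample can be coupled with a Poisson process of intensity $\theta F$, with vector $\mathbf U^\circ$, so that $|\mathbf U^\circ-\mathbf U|\le M^{-1/40}|\mathbf U|$ with probability at least $1-CM^{-1/20}$.*

*Proof.* (a) Draw $2M$ points and select $M$ of them uniformly, with indicator vector $x$. Let $E'$ and $P'$ refer to the selection alone. We claim that
$$E'|\mathbf U|^2\le CE'U^2. \tag{5}$$
Both sides are permutation-invariant quadratic forms in $(H_I)$. The space of these arrays is the sum of $r+1$ inequivalent irreducible representations. By Schur's lemma, it suffices to check one nonzero vector in each. The standard choices are
$$U(x)=\prod_{l=1}^j(x_{2l-1}-x_{2l})\cdot e_{r-j}(x_{2j+1},\dots,x_{2M}),\qquad 0\le j\le r,$$
where $e_{r-j}$ is the elementary symmetric polynomial. Here $|U|=\binom{M-j}{r-j}$ with probability at least $1/C$. At most $CM^l$ sets $J$ have $l$ elements outside $\{1,\dots,2j\}$, and for them $|U_J|\le CM^{r-j-l}$. This proves (5).

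Polynomials of degree $r$ on the middle slice of the cube satisfy $E'U^4\le C(E'U^2)^2$. This is the hypercontractive consequence of the logarithmic Sobolev inequality of Lee and Yau (1998). The Paley–Zygmund inequality then gives $P'(|U|>A)\ge1/C$ whenever $E'U^2>4A^2$. Hence $P(E'U^2>4A^2)\le CP(|U|>A)$. On the complementary event, use (5) and Markov's inequality.

(b) Fix the points, and let the $t_i$ be independent Bernoulli$(1-p)$ variables. By homogeneity,
$$\mathbf U(t)=\sum_{|B|\le r}(1-p)^{r-|B|}\,\partial_B\mathbf U\prod_{i\in B}(t_i-1+p).$$
Orthogonality and (4) give $E|\mathbf U(t)-\mathbf U|^2\le Cp|\mathbf U|^2$. For $p=j/M$, exactly $j$ points are deleted with probability at least $1/(C\sqrt j)$. A uniform set $S$ of size $j$ therefore satisfies
$$E|\mathbf U^{-S}-\mathbf U|^2\le Cj^{3/2}M^{-1}|\mathbf U|^2.$$
A Poisson$(\theta)$ variable lies in $[M-2M^{3/5},M]$ with probability at least $1-M^{-1/5}$. On this event, obtain the process by uniform deletion and apply Markov's inequality. ∎

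### B.2. An operator on a bounded number of points

In this section $U$ and $\mathbf U$ are computed from a Poisson process $\xi$ of intensity $\theta F$, with $\theta\ge1$. Put $D_zf(\xi)=f(\xi+z)-f(\xi)$, iterated when $z$ is a tuple, and
$$f_j(z_1,\dots,z_j)=ED_{z_1,\dots,z_j}f .$$
We use the Fock space isometry of Last and Penrose (2011) and the Mecke formula:
$$E|f|^2=\sum_j\frac{\theta^j}{j!}\|f_j\|^2_{L^2(F^j)},\qquad E\sum_{I\subset\xi,\,|I|=j}g(I,\xi)=\frac{\theta^j}{j!}\int Eg(z,\xi+z)\,dF^j(z).$$
Applying the isometry to $D_zf$ gives
$$\frac{\theta^p}{p!}\int E|D_zf|^2\,dF^p(z)=\sum_l\binom lp\frac{\theta^l}{l!}\|f_l\|^2. \tag{6}$$

Fix $d\ge4r$. Let $\mathcal H$ be the $L^2(F^d)$ space of complex vector functions of $z=(z_1,\dots,z_d)$, with components indexed by the sets $S\subset\{1,\dots,d\}$. Denote the coordinate vectors by $e_S$, and the constant function $e_\varnothing$ by $e$. Let $\Pi$ project onto the functions whose component $S$ depends only on $z_S$, for every $S$. Define
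$$w_j^2=\theta^j(d-j)!/d!,\qquad (\iota f)_S=w_{|S|}f_{|S|}(z_S).$$
Then $\|\iota f\|\le\|f\|_2$, $\iota1=e$ and $\langle e,\iota f\rangle=Ef$.

Let $\mathcal M$ be multiplication by the real symmetric matrix
$$\mathcal M(z)=\sum_{I,J}w_{r+|J|}^2H(z_I)\,v_{I,J}v_{I,J}^{\top},\qquad v_{I,J}=\sum_{A\subset I}w_{|A|+|J|}^{-1}e_{A\cup J}.$$
The first sum is over disjoint $I,J\subset\{1,\dots,d\}$ with $|I|=r$. This matrix does not depend on $F$.

Let $\mathcal L$ be a bounded self-adjoint operator with $\mathcal L\Pi=0$ and $\mathcal L\succeq1-\Pi$. For $\Gamma\ge1$, put
$$\mathcal A=\zeta'+\Gamma\mathcal L+\zeta\mathcal M,\qquad\text{where } \operatorname{Re}\zeta'=1,\quad|\zeta|=1,\quad\operatorname{Re}(\zeta H)\ge0. \tag{7}$$
On its natural domain, $\zeta\mathcal M$ is maximal accretive. Hence $\mathcal A$ is invertible and $\|\mathcal A^{-1}\|\le1$.

**Lemma 3.** *Let $\psi=\Psi(\mathbf U)$, where $\Psi(x)$ is a function of $(x_\varnothing,|x|)$ and $|\psi|\le1$. Suppose that $\Phi(x)=x\Psi(x)$ satisfies the hypothesis of Lemma 1 for every configuration. Then*
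$$\big\|\mathcal A^{-1}\iota\{(\zeta'+\zeta U)\psi\}-\iota\psi\big\|\le K\big\{Cd^{-1/2}+C_{r,d}(\theta^r/\Gamma)^{1/2}\big\}.$$

*Proof.* Since adding a point is the operator $1+D_z$,
$$v_{I,J}^\top\iota\psi=ED_{z_J}\psi(\xi+z_I).$$
Consequently, for $|S|=j$,
$$(\mathcal M\iota\psi)_S=w_j^{-1}\sum_Iw_{|S\cup I|}^2H(z_I)\,ED_{z_{S\setminus I}}\psi(\xi+z_I). \tag{8}$$
For $l=|S\setminus I|\le j$, the isometry and the Mecke formula give
$$\frac{\theta^{r+l}}{r!\,l!}\big\|H(z_I)ED_{z_{S\setminus I}}\psi(\xi+z_I)\big\|^2\le E\sum_{I'\subset\xi,\,|I'|=r}|H_{I'}\psi|^2\le K^2.$$
It follows that
$$\|\mathcal M\iota\psi\|\le C_{r,d}K\theta^{r/2}. \tag{9}$$

Next we compute $\Pi\mathcal M\iota\psi$. For $0\le a\le r$ and any $j$-tuple $z_S$, put
$$\kappa_j^a(z_S)=\sum_{A\subset S,\,|A|=a}E\big[D_{z_A}U(\xi)\,D_{z_{S\setminus A}}\psi(\xi+z_A)\big].$$
The integrands are bounded. Indeed, by inclusion–exclusion, $D_{z_A}U(\xi)$ is a signed sum of boundedly many coordinates of $\mathbf U$ at each configuration where $\psi$ is evaluated. The Leibniz rule gives $(U\psi)_j=\sum_a\kappa_j^a$.

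In (8), a set $A$ of size $a$ equals $I\cap S$ for $\binom{d-j}{r-a}$ sets $I$. When this number is nonzero,
$$\binom{d-j}{r-a}w_{j+r-a}^2=w_j^2\frac{\theta^{r-a}}{(r-a)!}.$$
Integrating out the variables outside $S$ and using the Mecke formula, we obtain
$$(\Pi\mathcal M\iota\psi)_S=w_j\sum_{a\ge j+r-d}\kappa_j^a(z_S).$$
Thus $\Pi\mathcal M\iota\psi$ and $\iota(U\psi)$ differ only in the top $r$ levels:
$$\|\Pi\mathcal M\iota\psi-\iota(U\psi)\|^2\le C\sum_a\sum_{d-r<j\le d}\frac{\theta^j}{j!}\|\kappa_j^a\|^2. \tag{10}$$

For a $b$-tuple $z$, put $u^z(\xi)=D_zU(\xi)\,\psi(\xi+z)$. A second use of the Leibniz rule gives
$$\sum_{B\subset S,\,|B|=b}(u^{z_B})_{j-b}(z_{S\setminus B})=\sum_{a\ge b}\binom ab\kappa_j^a(z_S),\qquad 0\le b\le r.$$
Invert this triangular system and use the triangle inequality. The right side of (10) is then at most
$$C\sum_{b\le r}\frac{\theta^b}{b!}\int\sum_{l>d-2r}\binom{l+b}{b}\frac{\theta^l}{l!}\|(u^z)_l\|^2\,dF^b(z).$$
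In this range, $\binom{l+b}b\le Cd^{-1}\binom l{r+1}$. By (6), the Mecke formula and Lemma 1,
$$\|\Pi\mathcal M\iota\psi-\iota(U\psi)\|^2\le\frac Cd\,E\sum_{|Q|=r+1}|\nabla_Q\Phi|^2\le\frac{CK^2}d. \tag{11}$$

Finally, put $y=\iota\psi-\mathcal A^{-1}\iota\{(\zeta'+\zeta U)\psi\}$. Then $\mathcal Ay=\zeta\{\mathcal M\iota\psi-\iota(U\psi)\}$, and
$$\|y\|^2+\Gamma\|(1-\Pi)y\|^2\le\operatorname{Re}\langle y,\mathcal Ay\rangle.$$
The Cauchy–Schwarz inequality gives $\|y\|^2\le\|\Pi\mathcal Ay\|^2+\Gamma^{-1}\|(1-\Pi)\mathcal Ay\|^2$. Now apply (9) and (11). ∎

### B.3. Expansion of the resolvent

Suppose that each point $z_j$ is a block of $s$ i.i.d. *batches*, so that $F=F_0^s$. Let $E_{ji}$ integrate out batch $i$ of block $j$. Let $P_{ji}$ act on component $S$ as $1-E_{ji}$ if $j\notin S$, and as zero otherwise. These commuting projections have the range of $\Pi$ as their common kernel. We may therefore take $\mathcal L=\sum_{j,i}P_{ji}$ in (7).

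**Lemma 4.** *Put $\tau=(\Gamma ds)^{1/2}$. For every integer $N\ge1$ there is a bounded function of $ds+N$ batches, not depending on $F_0$, whose mean is within $2e^{-N/\tau}$ of $\langle e,\mathcal A^{-1}e\rangle$ for every $F_0$.*

*Proof.* Write $\mathcal A=1+\Gamma\mathcal L+\mathcal W$. The operator $\mathcal W$ multiplies by a matrix with nonnegative Hermitian part. Let $Vf=(ds)^{-1/2}(f,\dots,f)\in\mathcal H^{ds}$. On $\mathcal H^{ds}$ define
$$\mathsf B=1+\tau^2\bigoplus P_{ji},\qquad \mathsf R=(\tau-\mathsf B)(\tau+\mathsf B)^{-1},\qquad \mathsf C=2\tau V(\tau+\mathcal W)^{-1}V^*-1.$$
The spectrum of $\mathsf B$ lies in $\{1,1+\tau^2\}$ and $\tau\ge2$, so $\|\mathsf R\|\le1-1/\tau$. The operator $\mathsf C$ is the Cayley transform of $\mathcal W$ on the range of $V$, and is $-1$ on its orthogonal complement. Hence $\|\mathsf C\|\le1$.

Put $x=\mathcal A^{-1}e$ and $u=(\tau+\mathsf B)Vx$. Since $V^*\mathsf BV=1+\Gamma\mathcal L$,
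$$V^*\mathsf Ru=(\tau+\mathcal W)x-e,\qquad u+\mathsf Ru=2\tau Vx.$$
Eliminating $x$ gives $u=\mathsf C\mathsf Ru+(\mathsf C+1)Ve$. Also $\mathsf BVe=Ve$, and therefore
$$\langle e,x\rangle=\frac1{\tau+1}\sum_{j\ge0}\langle Ve,(\mathsf C\mathsf R)^j(\mathsf C+1)Ve\rangle.$$
The terms with $j\ge N$ contribute at most $2e^{-N/\tau}$.

The operator $\mathsf C$ multiplies by a bounded matrix that does not depend on $F_0$. In each component, $\mathsf R$ is a linear combination of the identity and the replacement of one batch by a fresh one, averaged over that batch. By linearity, one fresh batch serves all components. Term $j$ is therefore the mean of a bounded function of $ds+j$ batches. ∎

We also need polarization. If $F_A$ is the empirical law of $(z_i)_{i\in A}$, the symmetrization of the point mass at $(z_1,\dots,z_p)$ equals
$$\frac1{p!}\sum_{\varnothing\ne A\subset\{1,\dots,p\}}(-1)^{p-|A|}|A|^pF_A^{\,p}. \tag{12}$$
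The absolute coefficients sum to at most $6^p$. In particular, a symmetric function of $p$ batches whose mean is bounded by $2$ under every $F_0$ is itself bounded by $2\cdot6^p$.

### B.4. The median

Let $\beta_j$ denote the Beta$(j+1,j+1)$ density.

**Lemma 5.** *Let $m',M,k_1$ be positive integers with $4\le M^2\le m'$ and $m'/(2M)\le k_1\le m'/4$. For $0<\varepsilon<1$ there are integers $n_i\in[k_1,k_1+C_\varepsilon m'/M]$ and reals $\lambda_i$ such that*
$$\sum_i|\lambda_i|\le e^{C_\varepsilon M},\qquad \Big\|\sum_i\lambda_i\beta_{n_i}-\beta_{m'}\Big\|_1\le\varepsilon.$$

*Proof.* Put $b'=\lfloor m'/M^2\rfloor$. Choose $n_0\in[k_1,k_1+b')$ such that $m'-n_0=Nb'$ for an integer $N$. Then $N\le2M^2$, $Nb'\ge m'/2$ and $n_0\ge b'$.

Put $\ell(x)=1+N(1-x)$. The function $\ell(x)x^N$ takes values in $[0,1]$ on $[0,1]$. It is $C\sqrt N$-Lipschitz in $\phi$ when $x=\cos^2\phi$. By Jackson's theorem it is within $\varepsilon/3$ of a polynomial of degree at most $C_\varepsilon M$.

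If $\mathsf T_j$ is the Chebyshev polynomial, then $\{1-\mathsf T_j(x)/\mathsf T_j(1+1/N)\}/\ell(x)$ is a polynomial. It approximates $1/\ell$ with relative error at most $2e^{-j/\sqrt N}$. Multiplying the two approximations gives a polynomial $p$ of degree at most $C_\varepsilon M$ with
$$|p(x)-x^N|\le\varepsilon/\ell(x),\qquad 0\le x\le1.$$
Since $|p|\le2$ on $[0,1]$, its absolute coefficients sum to at most $e^{C_\varepsilon M}$.

Write $\beta_j=\gamma_jy^j$, where $y=1-v^2$, $v=2u-1$ and $\gamma_j\asymp\sqrt{j+1}$. The function $\gamma_{m'}y^{n_0}p(y^{b'})$ is a combination of the $\beta_{n_0+ib'}$. Its coefficients have the required size, because $\gamma_{m'}/\gamma_{n_0+ib'}\le CM$. Finally, $1-y^{b'}\ge\frac12\min(1,b'v^2)$, so its $L^1$ distance from $\beta_{m'}$ is at most
$$C\varepsilon\sqrt{m'}\,\{(Nb')^{-1/2}+N^{-1}n_0^{-1/2}\}\le C\varepsilon .$$
Rescale $\varepsilon$. ∎

### B.5. Proof of Proposition 1

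Condition on the profile. Break ties in the responses with independent uniform marks. Let $u(Z)$ be the uniformly distributed rank of a marked measurement, let $Z^*$ be the median measurement, and put $m'=\lceil m/2\rceil-1$. Relative to the law of one measurement, $Z^*$ has density $\beta_{m'}(u)$ for odd $m$ and $2(1-u)\beta_{m'}(u)$ for even $m$. These densities differ by $O(m^{-1/2})$ in $L^1$.

Given $Z^*$, pair the lower and upper measurements in their order of sampling. This gives $m'$ i.i.d. pairs and at most one extra point. Put
$$b=\lfloor m'/M^{r+1}\rfloor\ge1,\qquad s=\lfloor m'/(Mb)\rfloor\in[M^r,2M^r].$$
Group $b$ pairs into a batch and $s$ batches into a block. Form $M$ blocks, leaving fewer than $Mb$ pairs. Condition on $Z^*$ and on everything left over.

Any sum over $r$-tuples of measurements is now a $U$-statistic of order $r$ in the blocks. Indeed, a term involving $j$ blocks can be divided equally among the $\binom{M-j}{r-j}$ sets of $r$ blocks containing them. This preserves nonnegativity. Take $\theta$ and $\mathbf U^\circ$ from Lemma 2(b).

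*Sum scores.* Put $\Omega=16/\varepsilon^2$, $U=\Omega T/2$ and
$$g(x)=\frac1\pi\int_0^\Omega\frac{dy}{1+(x-y)^2}.$$
On the event $|T|\le1$,
$$1\{T>\varepsilon\}-\varepsilon/8\le g(U)\le1\{T>-\varepsilon\}+\varepsilon/8. \tag{13}$$
Define
$$\mathcal A_y^\pm=1+\Gamma\mathcal L\pm i(\mathcal M-y),\qquad \mathcal E=\frac1{2\pi}\int_0^\Omega\{(\mathcal A_y^+)^{-1}+(\mathcal A_y^-)^{-1}\}\,dy .$$
We have $0\preceq\mathcal E\preceq1$ for every law of the batches. To see this, consider $\langle f,(\zeta+\Gamma\mathcal L+i\mathcal M)^{-1}f\rangle$ on $\operatorname{Re}\zeta>0$. It is analytic, has nonnegative real part and is bounded by $\|f\|^2/\operatorname{Re}\zeta$. By the Herglotz representation it equals $\int(\zeta+it)^{-1}\nu(dt)$ for a positive measure $\nu$ of mass at most $\|f\|^2$. Hence $\langle f,\mathcal Ef\rangle=\int g\,d\nu\in[0,\|f\|^2]$.

Let $\chi_0$ be smooth with values in $[0,1]$, equal to one on $[0,2]$ and zero on $[3,\infty)$. Put $\chi=\chi_0(|\mathbf U^\circ|/K_0)$. Lemma 3 applies to
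$$\psi_y^\pm=\chi/\{1\pm i(U^\circ-y)\},$$
with $K$ depending only on $r$ and $K_0$. Let $\varepsilon_1$ be the bound in that lemma. Integration over $y$ gives $\|\mathcal E\iota\chi-\iota\{\chi g(U^\circ)\}\|\le\Omega\varepsilon_1$. Since $\|\mathcal E\|\le1$,
$$|\langle e,\mathcal Ee\rangle-Eg(U^\circ)|\le2\|1-\chi\|_2+\Omega\varepsilon_1 .$$

Let $p_0$ be the conditional probability of $|T|>1$. By Lemma 2, we have $\chi=1$ and $|U^\circ-U|\le K_0M^{-1/40}$ outside an event of probability at most
$$C(p_0+\Omega^2/K_0^2+M^{-1/20}).$$
Choose in turn $K_0$, $d$, the ratio $\Gamma/M^r$ and the lower bound on $M$ sufficiently large, depending only on $r$ and $\varepsilon$. As $g$ is 1-Lipschitz, this gives
$$|\langle e,\mathcal Ee\rangle-Eg(U)|\le C\sqrt{p_0}+\varepsilon/8. \tag{14}$$

Now $\tau=O_{r,\varepsilon}(M^r)$. Apply Lemma 4, integrate over $y$, take the real part and symmetrize. We obtain a function $G_0$ of $O_{r,\varepsilon}(M^r)$ batches whose mean is within $\varepsilon/8$ of $\langle e,\mathcal Ee\rangle$ for every batch law. This mean is bounded by $2$, so (12) gives $|G_0|\le\exp\{O_{r,\varepsilon}(M^r)\}$.

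*Maximum scores.* Put $U=(8/\varepsilon)\sum_I1\{h(\delta^*;Z_I)>0\}$. Then $(1+U)^{-1}$ is within $\varepsilon/8$ of $1\{T\le0\}$. Every vector $\mathbf U$ lies in the convex cone $|x|\le2^rx_\varnothing$. On this cone, $\Psi(x)=(1+x_\varnothing)^{-1}$ satisfies the hypothesis of Lemma 3 with $K=C$.

Take $\zeta=\zeta'=1$, and choose $d$, $\Gamma/M^r$ and $M$ large as before. Lemmas 2(b) and 3 give
$$|\langle e,\mathcal A^{-1}e\rangle-E(1+U)^{-1}|\le\varepsilon/8.$$
Construct $G_0$ as above, with target $1-\langle e,\mathcal A^{-1}e\rangle\in[0,1]$.

*Restoring the median.* In both cases $G_0$ is a function of $Z^*$ and of $k_1=O_{r,\varepsilon}(m/M)$ pairs, including those left over. For large $M$, this $k_1$ satisfies the hypotheses of Lemma 5. Apply that lemma with accuracy $\varepsilon/8$.

For each $i$, evaluate $G_0$ on the median of the first $2n_i+1$ measurements and on $k_1$ pairs from their lower and upper halves. Call the result $G_i'$, and put $G=\sum_i\lambda_iG_i'$. Given the median, these pairs have exactly the required law. The conditional mean of $G_0$ is bounded by $2$, so replacing the law of the median costs at most $\varepsilon/4+Cm^{-1/2}$. Combine this with the preceding bounds and average over the profile, using Jensen's inequality for $\sqrt{p_0}$. ∎

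### B.6. Proofs of Theorem 1 and Theorem 2(i)

Let $C_*=C_*(r,\varepsilon/8)$ and $M=\lceil C_*m/k\rceil$. Then $M^r\le(2C_*c_*)^rL$. For small $c_*$, this implies $M^{r+1}\le m/4$ and $\exp(C_*M^r)\le n^{1/8}$. Thus Proposition 1 applies with at most $k$ measurements. Moreover, $m\ge k$ forces $\log n\ge c_*^{-r}$.

At most $4^{\lceil\sqrt n\rceil}$ pairs $(j,c_j)$ can occur. By Hoeffding's inequality, all the corresponding averages are within $\varepsilon/8$ of their means, except with probability at most
$$2\cdot4^{\lceil\sqrt n\rceil}\exp(-\varepsilon^2n^{3/4}/128).$$
This is at most $\varepsilon$ when $c_*$ is small. We work outside the exceptional event.

Consider a sum score, and take $C_r\ge1$ in Theorem 1. Put $Q=[q(1-\alpha-\eta),q(1-\alpha+\eta)]$ and $w=q(1-\rho)-q(\rho)$. Then $Q\subset[q(\rho),q(1-\rho)]$ and $\operatorname{dist}(c_0,Q)\le t_0$.

Suppose that $\operatorname{dist}(c_j,Q)\le t_j$ and $t_j\ge\varepsilon w$. Then $|T-c_j|\le t_j+w\le4t_j/\varepsilon$ with probability at least $1-2\rho$. For suitable $C_r$, the average $\bar G$ at stage $j$ therefore satisfies
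$$P(T>c_j+t_j/2)-\eta<\bar G<P(T>c_j-t_j/2)+\eta.$$
If $\operatorname{dist}(c_j,Q)>t_j/2$, these inequalities force a move toward $Q$. Otherwise either move leaves the distance at most $3t_j/4$. In both cases $\operatorname{dist}(c_{j+1},Q)\le t_{j+1}$.

Let $j$ be the first index with $t_j<\varepsilon w$, or the final index if there is none. The remaining moves total at most $t_j$, so
$$\operatorname{dist}(\hat c,Q)\le2t_j\le2\varepsilon w+2/R_n.$$
To obtain the stated constant, observe that the inductive step needs only $t_j\ge\varepsilon w/2$, since then $t_j+w\le4t_j/\varepsilon$ still holds. Stopping at this threshold gives $\operatorname{dist}(\hat c,Q)\le\varepsilon w+2/R_n$. For a maximum score the inductive step holds at every stage. This proves Theorem 1.

For Theorem 2(i), let $\varepsilon_n\to0$ slowly enough that $m\le c_*(r,\varepsilon_n)kL^{1/r}$ eventually. Fix a small $\rho$. Condition 2 gives $|q(1-\alpha)|\le R_n$ eventually and $\Delta/a_n\to0$. The distribution functions of the normalized scores converge uniformly to a uniformly continuous limit. Hence $|\operatorname{FA}(\hat c)-\alpha|\le C_r\sqrt\rho+o_P(1)$. Let $\rho\to0$. ∎

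### B.7. Proofs of Theorem 2(ii) and Theorem 3

*A common reduction.* Suppose that two sequences of laws give sparse profiles at total variation distance $o(1/n)$. Suppose that the normalized scores have continuous limits whose distribution functions take values $A_+\ne A_-$ at some $x_0$. Suppose also that there are laws whose limits are continuous and lie entirely below, or entirely above, $x_0$.

Give the two original laws weight $v=\min(\alpha,1-\alpha)$. Mix both with the same combination of the auxiliary laws, chosen so that the limiting tail probabilities at $x_0$ average to $\alpha$. These probabilities become $\alpha\mp v(A_+-A_-)/2$. The Phase I samples remain at distance $o(1)$, and a limit on either side of $x_0$ errs under one of the laws. This gives (2).

In both constructions a latent variable $W$ has density
$$f_\pm(x)=f(x)(1\pm\cos\omega x),\qquad f(x)=\frac{1-\cos x}{\pi x^2},\qquad\omega>1.$$
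The Fourier transform of $f$ is $(1-|t|)_+$. Thus trigonometric polynomials with frequencies at most $\omega-1$ have the same mean under $f_+$ and $f_-$.

*Proof of Theorem 2(ii).* Put $N_k=\binom kr$ and $N_m=\binom mr$, so that $\Lambda=N_m/N_k\ge c^rL$. Let
$$p=\frac L{N_k}\sin^2\frac W{\sqrt{\Lambda L}},\qquad\omega=1+40c^{-r/2}.$$
For $k>r$ we have $0\le p\le1$. The moments of $p$ of order at most $20L$ agree under $f_\pm$, and $N_mp\to W^2$.

Take a vertex set of size $N\gg m^2$. Given $p$, attach independent Bernoulli$(p)$ bits to its $r$-subsets. Split each bit into $r$ random binary shares, one for each vertex of the subset, uniformly subject to their sum modulo two being that bit. Draw one independent $V$, uniform on $(0,1)$, for the whole profile.

A response consists of a uniformly chosen vertex, all its shares and $V$. Encode it as $2\cdot(\text{an integer code})+V$. For $r$ responses with distinct vertices, let $h_0$ be the reconstructed bit, and put $h_0=0$ otherwise. Use the kernel $h_0+V/N_m$ for the sum score and $h_0+V$ for the maximum score, where the kernel reads $V$ as the average over its $r$ arguments.

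The $m$ sampled vertices are distinct with probability tending to one. The number of nonzero bits among them therefore converges to a Poisson variable with random mean $W^2$. Because of $V$, both scores have continuous limits. At $x_0=1$, their distribution functions equal $A_\pm=E_\pm e^{-W^2}$. The Fourier transform of $f(x)e^{-x^2}$ is strictly positive, so $A_+>A_-$. The auxiliary laws have $p=0$ and $V$ uniform on $(0,1)$ or $(1,2)$.

Fewer than $r$ shares of a bit are independent of that bit. Hence $k$ responses are a randomization, independent of $p$, of $N_k$ Bernoulli$(p)$ variables. Expand their law $\{\delta_0+p(\delta_1-\delta_0)\}^{N_k}$ in powers of $p$. The difference $\sigma$ between the two laws of $k$ responses then has total variation norm
$$\|\sigma\|\le2\sum_{j>20L}\frac{(2L)^j}{j!}\le4e^{-26L}.$$
If $L=\log n$, this is $o(1/n)$.

If $L=k$, use (12) to write $\sigma=\int F^k\,\pi(dF)$ with $\|\pi\|\le6^k\|\sigma\|=o(1)$. The signed measure $\pi$ has total mass zero. Add its negative part to the first mixing law and its positive part to the second, and renormalize. The laws of $k$ responses now agree exactly, and the limits of the scores are unchanged.

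Finally, realize a response law $F$ as a step function on $[0,1]$ with independent values from $F$ on equal cells. Take the cells so fine that two of $m$ uniform locations share a cell with probability $o(1/n)$. The common reduction applies. ∎

*Proof of Theorem 3.* Here $L=\log n$ for large $n$. Put $\lambda=k^2/m\ge L$, $\omega=21$ and
$$p=\tfrac12+\tfrac12\sqrt{L/\lambda}\,\sin(W/L).$$
Independently in each bin, with probability $p$ let the profile be one fair random sign. Otherwise give it independent fair signs on very fine cells. As above, coincidences of these cells have probability $o(1/n)$ and can be ignored.

Let $N_2$ count the bins containing at least two of the $k$ locations. A union bound gives $E\binom{N_2}j\le\lambda^j/j!$. Given the locations, the responses are a randomization of $N_2$ Bernoulli$(p)$ variables. Relative to fair bits, these variables have Walsh coefficients $(2p-1)^j$ at level $j$, and the means of the coefficients agree under $f_\pm$ for $j\le20L$. By Parseval's identity and the Cauchy–Schwarz inequality, the distance between the two laws of a sparse profile is at most
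$$2\Big\{E\sum_{j>20L}\binom{N_2}j(L/\lambda)^j\Big\}^{1/2}\le2\Big(\sum_{j>20L}\frac{L^j}{j!}\Big)^{1/2}=o(1/n).$$

Write $T=m+2\sum_{l<l'}Y_lY_{l'}1\{X_l,X_{l'}\text{ share a bin}\}$. Given $p$, each summand has mean $p/m$. The covariance of two summands is $O(m^{-1})$, $O(m^{-2})$ or $O(m^{-3})$ according as they share two, one or no indices. Therefore
$$E(T\mid p)=m+(m-1)p,\qquad\operatorname{Var}(T\mid p)\le Cm.$$
Take $b_n=m+(m-1)/2$ and $a_n=(m-1)/(2\sqrt{\lambda L})$. Since $a_n^2/m\asymp m^2/(k^2L)\to\infty$,
$$(T-b_n)/a_n=L\sin(W/L)+o_P(1)=W+o_P(1).$$
The distribution functions of $f_+$ and $f_-$ differ at some $x_0$. For the auxiliary laws, take $W$ uniform on $(x_0-1,x_0)$ or $(x_0,x_0+1)$. The common reduction completes the proof. ∎
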